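# The Optimal Detection Delay in the KF-CS Random Walk Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability theorem for Kalman filtered compressive sensing (KF-CS) rests on a bound for the time needed to detect new support elements. For signal length $m$ and failure probability $m^{-\theta}$, that bound grows at least like a power of $m$. We find the best possible delay, with its constant, over all algorithms and all time-invariant measurement matrices with unit norm columns. We assume a Gaussian random walk on a uniformly random, initially known support, Gaussian noise, and no removals. Additions come in batches of bounded but unknown size, $m^{o(1)}$ steps apart. The number of measurements $n$ satisfies $\log m\ll n\ll m$, and the ratio of support size to $n$ converges. For fixed $\theta>0$, the optimal delay is then $(D+o(1))\log m$, where $D$ is given by an explicit Marchenko–Pastur integral. The lower bound comes from an extremal property of random matrices that holds at all noise levels simultaneously.

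## I. Introduction

KF-CS [1] tracks a sparse Gaussian random walk whose support grows. Lemma 1 of [1] shows, under a restricted isometry (RIP) assumption, that there are no false detects and that new indices are found within a delay $\tau_{\rm det}$ with probability $1-\epsilon$. Theorem 1 of [1] deduces closeness to the genie-aided Kalman filter (KF), which knows the support. The bound on $\tau_{\rm det}$ has order at least $n/\epsilon^2$. We ask how small the delay can be if both the algorithm and the matrix may be redesigned.

Theorem 2 answers this for $\epsilon=m^{-\theta}$, in the model of Sec. II. A random matrix and a simple windowed test attain a delay $(D+o(1))\log m$. No matrix and no algorithm attain a smaller constant.

The difficult part is the lower bound over matrices. A random walk observed in white noise has a different effective noise level at each temporal frequency. A designer could try to favor some columns at low frequencies and others at high frequencies. A bound on the average column at each noise level does not exclude a gain from this. Theorem 1 excludes it, with no incoherence or tightness assumption.

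Finite detection delays for other recursive algorithms were proved in [2], [3], under RIP and growth assumptions on the coefficients. Compressive change detection is studied in [4] for a known mean shift, and in [5] for temporally independent sparse signals. The closest lower bound that we know is in [6]. It gives the sample complexity of recovering a fixed support, up to constant factors, for a fresh Gaussian matrix at each time. Covariance-based activity detection with a fixed random matrix is analyzed in [7]. These works do not determine the best constant over matrices.

The function $\lambda_\kappa$ below is the Tse–Hanly signal-to-interference ratio for random signatures [8]. Extremality of averaged spectral quantities of random subframes is studied in [9]. Our proofs borrow the energy argument behind regularity lemmas [10], the leave-one-out method for deterministic equivalents [11], and the tilting argument of [12]. Windowed likelihood ratio tests on KF residuals go back to [13].

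### A. Notation and Problem Definition

We mostly follow the notation of [1]. A prime denotes transpose, $\|\cdot\|$ is the Euclidean or spectral norm, and symmetric matrices are compared in the semidefinite order. Logarithms are natural. The observations are
$$y_t=Ax_t+w_t,\qquad w_t\sim\mathcal N(0,\sigma_{obs}^2I),\qquad t\ge0,\tag{1}$$
with noise independent over time and of the signal. The $n\times m$ matrix $A$ has unit norm columns $a_1,\dots,a_m$, and $A_T$ consists of those indexed by $T$. The support of $x_t$ is $N_t$. For $z>0$, put
$$R_T(z):=(zI+A_TA_T')^{-1}.$$

All limits are taken as $m\to\infty$, with
$$(\log m)/n\to0,\qquad n/m\to0.\tag{2}$$
All variances are fixed and positive. We scale the random walk step variance $\sigma_{sys}^2$ to 1 and write $r:=\sigma_{obs}$.

**Definition 1 (Define $\lambda_\kappa$).** The function $\ell_z(\xi):=(1+\xi)(1/\xi-z)$ is strictly decreasing on $(0,\infty)$. For $\kappa\ge0$, let $\lambda_\kappa(z)$ be the positive solution of $\ell_z(\xi)=\kappa$:
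$$\lambda_\kappa(z)=\frac{1-\kappa-z+\sqrt{(1-\kappa-z)^2+4z}}{2z}.$$

**Definition 2 (Define $\psi$, $D$).** For $s\in[0,1]$, let $f_s(\xi):=\log(1+s\xi)-s\log(1+\xi)$. For $\theta>0$, let
$$\psi(s):=\frac1{2\pi}\int_0^\pi f_s\Big(\lambda_\kappa\big(4r^2\sin^2\tfrac\omega2\big)\Big)\,d\omega,\qquad D:=\min_{0<s<1}\frac{\theta+s}{\psi(s)}.\tag{3}$$

## II. A Windowed Residual Test

### A. Signal Model

**Signal Model 1.** Fix an integer $S_a\ge1$. Let $t_j:=jd$, where $d=m^{o(1)}$.

1. $N_0$ is a uniformly random set of size $S_0$, and $(x_0)_{N_0}\sim\mathcal N(0,\sigma_{sys,0}^2I)$.
2. At time $t_j$, $1\le j\le K$, a set of $S_{a,j}\in\{0,\dots,S_a\}$ new indices is drawn uniformly and added to the support. Nothing is ever removed.
3. $x_t=x_{t-1}+\nu_t$, where $\nu_t$ has independent $\mathcal N(0,1)$ entries on $N_t$ and is zero elsewhere.
4. $S_{\max}:=S_0+KS_a$ satisfies $S_{\max}/n\to\kappa\in[0,\infty)$.

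A *tracker* computes a support estimate $\hat N_t$ from $A$, $N_0$ and $y_0,\dots,y_t$. It may use all model parameters except the deterministic *schedule* $(S_{a,j})$. KF-CS does not use the schedule either.

**Definition 3 (Define $E_j$, $F_j$).** For a delay $\tau\le d$, let $E_j$ be the event that $\hat N_t\subseteq N_t$ on $[t_j,t_{j+1})$ and $\hat N_t=N_t$ on $[t_j+\tau-1,t_{j+1})$. Let $F_j:=\{\hat N_{t_j-1}=N_{t_j-1}\}$, with $F_0$ the sure event.

### B. The Algorithm

**Algorithm 1.** The parameters are a window length $\tau$ and a cutoff $\delta>0$. Set $\hat N_t=N_0$ for $t<\tau$. For $t\ge\tau$, let $T=\hat N_{t-1}$ and do the following.

1. *Transform.* For $1\le h\le\tau$, set $z_h=4r^2\sin^2\frac{h\pi}{2\tau+2}$, $\lambda_h=\lambda_\kappa(z_h)$, and
$$Y_h=\sqrt{\tfrac2{\tau+1}}\sum_{l=1}^\tau\sin\Big(\frac{hl\pi}{\tau+1}\Big)(y_{t-\tau+l}-y_{t-\tau+l-1}).$$
2. *Score.* For each $i\notin T$, compute
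$$Z_{i,h}=\frac{a_i'R_T(z_h)Y_h}{\sqrt{a_i'R_T(z_h)a_i}},\qquad \Lambda_i=\frac12\sum_{h:\,z_h\ge\delta}\Big[\frac{\lambda_h}{1+\lambda_h}Z_{i,h}^2-\log(1+\lambda_h)\Big].\tag{4}$$
3. *Add.* Set $\hat N_t=T\cup\{i:\Lambda_i>\log m\}$.

*Remark 1.* Multiplication by $R_T(z_h)$ suppresses the known support, as the KF residual does in [1]. The algorithm runs in polynomial time and does not use $d$. It stores $\tau+1$ observations, so it is not recursive in the strict sense of [1].

## III. A Limit on Every Measurement Matrix

The detectability of a new index $i$ is governed by the function $z\mapsto a_i'R_T(z)a_i$. We show that, with probability bounded away from zero, this whole function lies essentially below $\lambda_\kappa$.

### A. Three Lemmas

In this subsection $\kappa>0$ and $A$ is any sequence of matrices with unit norm columns. The set $T$ contains each index independently with probability $p:=\kappa n/m$. We write $R=R_T(z)$.

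For an array of random variables, let $\langle X_k\rangle:=m^{-1}\sum_{k=1}^m\mathbb EX_k$. We write $X_k\lesssim Y_k$ if $\langle(X_k-Y_k)_+\rangle\to0$, and $X_k\approx Y_k$ if $\langle|X_k-Y_k|\rangle\to0$.

The first lemma splits each column into a diffuse part and a part that the old support can mask.

**Lemma 1.** Along a subsequence, there is a deterministic splitting $a_k=u_k+e_k$, with $\|u_k\|\le1$, such that:

1. $\sup_{\|v\|\le1}p\sum_k(u_k'v)^4\to0$;
2. $\sup_{\|B\|\le1}\langle|u_k'Be_k|\rangle\to0$;
3. $\|\Pi u_k\|\approx0$ for every sequence of orthogonal projections $\Pi$ of rank $o(n)$;
4. for all $z,\delta>0$ there is a $c>0$ such that, for large $m$, all but $\delta m$ indices satisfy $\Pr(e_k'Re_k\le\delta)\ge c$.

The proof is in Appendix B. We stay on this subsequence and define
$$\phi_k(z):=\mathbb E\,u_k'Ru_k,\qquad\gamma_k(z):=\mathbb E(1+a_k'Ra_k)^{-1}.$$
These quantities satisfy approximate fixed point equations.

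**Lemma 2.** Fix $z>0$. Let $\phi_k\approx\phi_k(z)$ and $\gamma_k\approx\gamma_k(z)$ be deterministic, nonnegative, uniformly bounded arrays. Put
$$\tilde M:=zI+p\sum_{k=1}^m\gamma_ku_ku_k'+\sum_{k\in T}\frac{e_ke_k'}{1+\phi_k},\qquad\tilde R:=\tilde M^{-1}.$$
Then $\mathbb E\operatorname{tr}(R-\tilde R)=o(n)$, and
$$u_k'Ru_k\approx\phi_k\approx\mathbb E\,u_k'\tilde Ru_k,\qquad\gamma_k\approx\mathbb E(1+\phi_k+e_k'\tilde Re_k)^{-1}.\tag{5}$$

The proof is in Appendix C. The next lemma, proved in Appendix D, is a maximum principle. The diffuse parts that are weakest at one noise level stay below $\lambda_\kappa$ at every higher level.

**Lemma 3.** Suppose that $\phi_k(z_1)\gtrsim\mu$ for a constant $\mu\ge0$. Then, for every fixed $z\ge z_1$,
$$\phi_k(z)\lesssim\lambda_\kappa(z)+|\phi_k(z_1)-\mu|.$$

### B. The Matrix Result

**Theorem 1 (Simultaneous domination).** Assume (2) and $S/n\to\kappa\in[0,\infty)$. Let $A$ be any sequence of $n\times m$ matrices with unit norm columns. Draw a uniformly random set $T$ of size $S$, and then a uniformly random $i\notin T$. For every $\delta>0$,
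$$\liminf_{m\to\infty}\ \Pr\big(a_i'R_T(z)a_i\le\lambda_\kappa(z)+\delta\ \text{ for all }z\ge\delta\big)>0.$$

The proof is in Appendix E. Random matrices show that $\lambda_\kappa(z)$ cannot be lowered at any $z$ (Facts 1 and 2 of Appendix A).

## IV. The Optimal Detection Delay

### A. The Delay Result

**Theorem 2 (Optimal delay).** Assume (1), (2) and Signal Model 1. Fix $\theta>0$ and $\eta\in(0,1)$, and let $1\le\tau\le d$. There is a $c>0$ such that the following hold for large $m$.

1. *(Achievability.)* Let $\tau=\lceil(1+\eta)D\log m\rceil$, and let $\delta$ be a sufficiently small constant. Draw the columns of $A$ independently and uniformly from the unit sphere. With probability $1-o(1)$ over $A$, Algorithm 1 satisfies
$$\Pr(F_j\setminus E_j)\le m^{-\theta-c}$$
for every schedule and every $0\le j\le K$.

2. *(Lower bound.)* Let $\tau\le(1-\eta)D\log m$. Take any matrix with unit norm columns and any tracker, even one that is told $N_{t_K-1}$ and $x_{t_K-1}$. Let $S_{a,j}=S_a$ for $j<K$. Then, for at least one of $S_{a,K}=0$ and $S_{a,K}=1$,
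$$\Pr(\hat N_t\ne N_t)\ge m^{-\theta+c}\qquad\text{at }t=t_K+\tau-1.$$

The proof is in Appendix F. Thus, starting each period from the correct support, the least delay that can be guaranteed with failure probability $m^{-\theta}$ is $(D+o(1))\log m$. Since $E_{j-1}\subseteq F_j$, the same holds for success in all periods together when $K=m^{o(1)}$.

The next two corollaries are proved in Appendix G. Let $\hat x_{t,GAKF}$ be the genie-aided KF estimate.

**Corollary 1 (Reaching the genie).**

1. In part 1 of Theorem 2, a tracker that also knows $d$ can output exactly $\hat x_{t,GAKF}$ throughout $[t_j+\tau-1,t_{j+1})$, on the event $E_0\cap\dots\cap E_j$.
2. In part 2, suppose that $C^{-1}I\le A_{N_t}'A_{N_t}\le CI$ with probability $1-o(1)$, for a constant $C$. Then there is an $\epsilon_{\rm err}=\epsilon_{\rm err}(C,r)>0$ such that the same lower bound holds for $\Pr(\|\hat x_t-\hat x_{t,GAKF}\|^2>\epsilon_{\rm err})$, for every estimate $\hat x_t$ that the tracker can compute.

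**Corollary 2 (Transition at $n=S_{\max}$).** Fix $\kappa$ and $r$. As $\theta\to0$,
$$D\sim\begin{cases}4r\sqrt{\theta/(1-\kappa)},&\kappa<1,\\[2pt]2\pi r/\log(1/\theta),&\kappa=1,\\[2pt]1/\psi'(0)\in(0,\infty),&\kappa>1.\end{cases}$$

### B. Discussion

The analysis in [1] assumes bounded noise. Theorem 2 remains true if each $w_t$ is conditioned on $\|w_t\|\le2r\sqrt n$, because this changes probabilities by at most $(K+1)d\,e^{-n/2}$. For this noise and $\epsilon=m^{-\theta}$, equation (29) of [1] gives a delay of order $nm^{2\theta}$. The optimum is $D\log m$.

The RIP assumption of [1] requires $n$ to be of order at least $S_{\max}\log(m/S_{\max})$ [16], so it forces $\kappa=0$. Logarithmic delay is possible for every finite $\kappa$. By Corollary 2, using only $n=2S_{\max}$ measurements multiplies the optimal delay by a factor that tends to $\sqrt2$ as $\theta\to0$.

Our lower bound also applies to guarantees that are uniform over supports, but our upper bound is for random supports only. We do not claim that KF-CS itself attains $D$. We do not treat removals, time-varying matrices, or the sharp delay for fixed $\epsilon$. The proof of Theorem 1 uses compactness and gives no rate of convergence.

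## Appendix

### A. Some Standard Facts

*Fact 1* (Marchenko–Pastur [14]). For independent uniform unit columns and $|T|/n\to\kappa$, we have $\mathbb E\operatorname{tr}R_T(z)/n\to\lambda_\kappa(z)$, uniformly on compact subsets of $(0,\infty)$.

*Fact 2* (Concentration [15]). A 1-Lipschitz function of a uniform unit vector in $\mathbb R^n$ deviates from its mean by $\epsilon$ with probability at most $2e^{-cn\epsilon^2}$. For a function of $S$ independent variables, each of which can change it by at most $b$, the bound is $2e^{-2\epsilon^2/(Sb^2)}$.

*Fact 3* (Efron–Stein [15]). If $T$ contains each index independently with probability $p$, then
$$\operatorname{Var}X(T)\le p\sum_l\mathbb E\,[X(T\cup\{l\})-X(T\setminus\{l\})]^2.$$

*Fact 4.* If $T$ contains each index $l$ independently with probability $p_l>0$, then for every $g\in\mathbb R^m$,
$$\mathbb E\,(Ag)'R_T(z)(Ag)\le(1+1/z)\sum_lg_l^2/p_l.$$
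To see this, use $v'R_T(z)v=\min_c\{\|v-A_Tc\|^2/z+\|c\|^2\}$ and take $c_l=g_l/p_l$.

### B. Proof of Lemma 1

We use the following selection twice. Let $\Phi_n:\mathbb N\to[0,1]$ be monotone functions. Pass to a subsequence on which they converge pointwise. If the integers $M_n$ tend to infinity slowly enough, then $\Phi_n(M_n)$ and $\Phi_n(2M_n)$ both converge to $\lim_M\lim_n\Phi_n(M)$.

*Step 1: remove the large eigenvalues.* Let $\Sigma=pAA'$, which has trace $\kappa n$. Let $V_M$ be its spectral projection onto eigenvalues at most $M$. Apply the selection to $\Phi_n(M)=\langle\|V_Ma_k\|^2\rangle$, and put $V=V_{M_n}$ and $b_k=Va_k$. The rank of $I-V$ is at most $\kappa n/M_n=o(n)$.

For fixed $M$ and a projection $\Pi$ of rank $o(n)$,
$$\langle\|\Pi V_Ma_k\|^2\rangle\le\frac{M\operatorname{rank}\Pi}{\kappa n}\to0,\qquad\langle\|b_k-V_Ma_k\|^2\rangle=\Phi_n(M_n)-\Phi_n(M).$$
Letting $n\to\infty$ and then $M\to\infty$ gives
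$$\|\Pi b_k\|\approx0.\tag{6}$$

*Step 2: remove clusters.* Define the symmetric convex sets
$$\mathcal C_\rho:=\{VAg:\ \|g\|_1\le\rho,\ \|g\|_\infty\le\rho p\}=\rho\,\mathcal C_1.$$
Let $c_k^\rho$ be the point of $\mathcal C_\rho$ nearest to $b_k$, and let $q_k(\rho)=\|b_k-c_k^\rho\|^2$. By convexity,
$$\|c_k^\rho-w\|^2+q_k(\rho)\le\|b_k-w\|^2\qquad(w\in\mathcal C_\rho).\tag{7}$$
Taking $w=0$ shows that $\|c_k^\rho\|\le1$ and $q_k(\rho)\le1$.

Apply the selection to $\langle q_k(\rho)\rangle$ to get $\rho_n\to\infty$. By Markov's inequality, there are positive $\epsilon_n\to0$ such that $q_k(\rho_n)-q_k(2\rho_n)\le\epsilon_n^4$ for all but $o(m)$ indices. Put $v_k=b_k-c_k^{\rho_n}$ for these indices, and $v_k=0$ for the others. By (7), $\|c_k^{\rho_n}-c_k^\rho\|^2\le q_k(\rho)-q_k(\rho_n)$ when $\rho\le\rho_n$. Hence
$$\lim_{\rho\to\infty}\limsup_n\,\langle\|b_k-v_k-c_k^\rho\|\rangle=0.\tag{8}$$

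Let $w\in\mathcal C_{\rho_n}$ with $\|w\|\le1$, and suppose $v_k\neq0$. The point $c_k^{\rho_n}+(v_k'w)w$ lies in $\mathcal C_{2\rho_n}$, so $q_k(2\rho_n)\le q_k(\rho_n)-(v_k'w)^2$. Therefore, for every $k$,
$$|v_k'w|\le\epsilon_n^2.\tag{9}$$
We claim that
$$p\,|\{k:|v_k'v|>2\epsilon_n\}|<1/\rho_n\qquad\text{whenever }\|v\|\le1.\tag{10}$$
Suppose not, and let $w$ be the average of $\operatorname{sign}(v_k'v)v_k$ over this set. Then $\|w\|>2\epsilon_n$. The corresponding signed averages of $b_k$ and of $c_k^{\rho_n}$ both lie in $\mathcal C_{\rho_n}$ and have norm at most 1. Their difference is $w$. By (9), $\|w\|^2\le\max_k|v_k'w|\le2\epsilon_n^2$, which is a contradiction.

*Step 3: cross terms.* Fix $\rho$ and write $c_k^\rho=\sum_lg_{kl}b_l$, with $\sum_l|g_{kl}|\le\rho$ and $|g_{kl}|\le\rho p$. For $\|B\|\le1$, apply (10) to each $v=Bb_l$. This gives
$$\langle|v_k'Bc_k^\rho|\rangle\le2\epsilon_n\rho+\rho/\rho_n\to0.$$
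By (8), $\langle|v_k'B(b_k-v_k)|\rangle\to0$ uniformly in $B$. Taking $B=\Pi$ and using (6) proves claim 3 for $v_k$.

The vectors $B(a_k-b_k)$ lie in a common subspace of dimension $o(n)$. So claim 3 gives $v_k'B(a_k-b_k)\approx0$ for every sequence of such $B$. This proves claim 2 for the splitting $v_k+(a_k-v_k)$.

*Step 4: fourth moments.* Let $\Pi_0$ be the spectral projection of $p\sum_kv_kv_k'$ onto eigenvalues above $1/\epsilon_n$. Its rank is at most $\kappa n\epsilon_n$. Put $u_k=(I-\Pi_0)v_k$ and $e_k=a_k-u_k$. Then $\|u_k-v_k\|\approx0$, so claims 2 and 3 carry over. For $\|v\|\le1$, applying (10) to $(I-\Pi_0)v$ gives
$$p\sum_k(u_k'v)^4\le4\epsilon_n^2\cdot\epsilon_n^{-1}+1/\rho_n\to0.$$
This is claim 1.

*Step 5: masking.* Let $\varrho_k=b_k-u_k-c_k^\rho$. By (8), we can fix $\rho$ so that, for large $m$, all but $\delta m$ indices satisfy $\|\varrho_k\|^2\le z\delta/12$. For such an index write $c_k^\rho=VAg$, with $g$ as in the definition of $\mathcal C_\rho$. Then
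$$e_k=Ag+w+\varrho_k,\qquad w:=(I-V)(a_k-Ag).$$
We have $w=A\bar g$ for $\bar g=pA'\Sigma^\dagger w$, where $\Sigma^\dagger$ is the pseudoinverse. Moreover $\|\bar g\|^2/p=w'\Sigma^\dagger w\le(1+\rho)^2/M_n$.

Let $\Pr^*$ be the law of $T$ with inclusion probabilities $p_l=p+C_0|g_l|$, where $C_0$ is a constant. These are below 1 for large $m$. By Fact 4,
$$\mathbb E^*e_k'Re_k\le3\Big(1+\frac1z\Big)\Big(\frac\rho{C_0}+\frac{(1+\rho)^2}{M_n}\Big)+\frac\delta4\le\frac\delta2$$
when $C_0$ and then $m$ are large. Thus $\Pr^*(e_k'Re_k\le\delta)\ge1/2$.

The density of $\Pr^*$ with respect to $\Pr$ has second moment
$$\prod_l\Big(1+\frac{C_0^2g_l^2}{p(1-p)}\Big)\le e^{2C_0^2\rho^2}.$$
Cauchy–Schwarz now gives claim 4 with $c=e^{-2C_0^2\rho^2}/4$. ∎

### C. Proof of Lemma 2

Regard $\mathbb R^n$ as the first block of $\mathbb R^n\oplus\mathbb R^m$, and let $\iota_k$ be the coordinate vectors of the second block. Define
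$$H=\operatorname{diag}(zI,-I)+\sum_{k\in T}(a_k\iota_k'+\iota_ka_k'),$$
$$\tilde H=\operatorname{diag}\Big(zI+p\sum_k\gamma_ku_ku_k',\,-I\Big)+\sum_{k\in T}(e_k\iota_k'+\iota_ke_k'-\phi_k\iota_k\iota_k').$$
After multiplication by $\operatorname{diag}(I,-I)$, each has symmetric part at least $\min(z,1)I$. So $G=H^{-1}$ and $\tilde G=\tilde H^{-1}$ have norm at most $\max(1,1/z)$. Their upper left blocks are $R$ and $\tilde R$.

Let $B=\operatorname{diag}(B_1,B_2)$ be deterministic, with $\|B\|\le1$ and $B_2$ diagonal. Put $Q=GB\tilde G$. A superscript $k$ means that $T$ is replaced by $T\setminus\{k\}$. The resulting matrices are independent of the event $k\in T$, and equal the original ones with probability at least $1-p\to1$.

*Concentration.* Changing the membership of one index changes $G$ or $Q$ by a matrix $\Delta$ of bounded norm and rank at most 4. By the singular value decomposition and Lemma 1(1), $p\sum_k(u_k'\Delta u_k)^2\to0$ uniformly over such $\Delta$. Averaging Fact 3 over $k$ gives
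$$u_k'Ru_k\approx\phi_k,\qquad u_k'Qu_k\approx\mathbb E\,u_k'Qu_k.\tag{11}$$

*Comparison.* The resolvent identity gives
$$\operatorname{tr}B(G-\tilde G)=\operatorname{tr}(\tilde H-H)Q=p\sum_k\gamma_ku_k'Qu_k-\sum_{k\in T}W_k,\tag{12}$$
where
$$W_k=(G\iota_k)'B\tilde Gu_k+\big(G(u_k+\phi_k\iota_k)\big)'B\tilde G\iota_k.$$
Note that $G^k\iota_k=\tilde G^k\iota_k=-\iota_k$. For $k\in T$, multiplication by $H$ or $\tilde H$ verifies that
$$G\iota_k=\frac{G^ka_k-\iota_k}{1+a_k'R^ka_k},\qquad G(u_k+\phi_k\iota_k)=G^ku_k+(\phi_k-a_k'R^ku_k)\,G\iota_k,$$
$$\tilde G\iota_k=\frac{\tilde G^ke_k-\iota_k}{1+\phi_k+e_k'\tilde R^ke_k},\qquad\tilde Gu_k=\tilde G^ku_k-(e_k'\tilde R^ku_k)\,\tilde G\iota_k.$$
Because $B_2$ is diagonal, $\iota_k'B\tilde G^ku_k=u_k'G^kB\iota_k=0$. Hence
$$W_k=\frac{u_k'Q^ku_k}{1+a_k'R^ka_k}+O\big(|\phi_k-a_k'R^ku_k|+|e_k'\tilde R^ku_k|+|e_k'Q^ku_k|+|u_k'Q^ke_k|\big).$$

For each displayed quantity on the right, independence turns $\mathbb E\sum_{k\in T}$ into $\kappa n\langle\cdot\rangle$. We may then drop the superscripts at a cost of $o(n)$. The error terms contribute $o(n)$ by (11) and Lemma 1(2). The latter applies to random matrices because it is uniform in $B$. By (11), the main term contributes $\kappa n\langle\gamma_k\,\mathbb Eu_k'Qu_k\rangle+o(n)$. This cancels the first term of (12) in expectation, so
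$$\mathbb E\operatorname{tr}B(G-\tilde G)=o(n).$$

*Conclusion.* First take $B_1=0$. The $k$th diagonal entries of the lower blocks of $G$ and $\tilde G$ agree when $k\notin T$. When $k\in T$, they are $-(1+a_k'R^ka_k)^{-1}$ and $-(1+\phi_k+e_k'\tilde R^ke_k)^{-1}$. Choosing the entries of $B_2$ to be the signs of the expected differences gives the relation for $\gamma_k$ in (5).

Next take $B_2=0$ and $B_1=\operatorname{sign}(W)$, where $W=\mathbb E(R-\tilde R)$. The absolute eigenvalues of $W$ then sum to $o(n)$, which gives the trace claim. It also shows that the bounded matrix $W$ has norm $o(1)$ outside an invariant subspace of dimension $o(n)$. Lemma 1(3) gives $u_k'Wu_k\approx0$, which completes (5). ∎

### D. Proof of Lemma 3

If $\mu=0$, the claim follows because $\phi_k(z)$ decreases in $z$. Assume $\mu>0$.

*Step 1: the level $z_1$.* Put $b=\kappa/(1+\mu)$ and apply Lemma 2 at $z_1$. By (5), $\gamma_k\lesssim1/(1+\mu)$. By Lemma 1(2), $\|u_k\|^2+\|e_k\|^2\approx1$. Thus $\mathbb E\operatorname{tr}\tilde M/n\le z_1+b+o(1)$. Jensen's inequality and Lemma 2 give
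$$\mathbb E\operatorname{tr}R/n\ge1/(z_1+b)-o(1).$$
On the other hand,
$$n-z_1\operatorname{tr}R=\sum_{k\in T}a_k'Ra_k=\sum_{k\in T}\Big(1-\frac1{1+a_k'R^ka_k}\Big),$$
whose expectation is at least $n(\mu b-o(1))$. Hence $\mu b\le b/(z_1+b)$. Equivalently,
$$\ell_{z_1}(\mu)\ge\kappa.\tag{13}$$
So $\mu\le\lambda_\kappa(z_1)$, which proves the lemma at $z=z_1$.

*Step 2: a higher level $z_2$.* Call $\beta\in[1,z_2/z_1]$ *admissible* if
$$\beta(1+\phi_k(z_2))\lesssim1+\phi_k(z_1),\qquad\beta\gamma_k(z_1)\lesssim\gamma_k(z_2).\tag{14}$$
The admissible values form a closed interval containing 1. Put $c=z_2-\beta z_1\ge0$ and
$$\chi_\beta(\xi)=\frac{\xi}{\beta+c\xi},\qquad\zeta_\beta(\xi)=1+\xi-\beta(1+\chi_\beta(\xi))=1-\beta+\frac{c\xi^2}{\beta+c\xi}.$$
On $[0,\infty)$, the function $\chi_\beta$ is increasing, concave and 1-Lipschitz, with $\chi_\beta(0)=0$. The function $\zeta_\beta$ is nondecreasing. We have $\zeta_1(\mu)>0>\zeta_{z_2/z_1}(\mu)$. Let $\beta_0$ be the first zero of $\beta\mapsto\zeta_\beta(\mu)$.

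Let $\beta$ be the largest admissible value in $[1,\beta_0]$. Apply Lemma 2 at $z_2$ with the exact arrays. Apply it at $z_1$ with
$$\phi_k=\max\{\phi_k(z_1),\ \beta(1+\phi_k(z_2))-1\},\qquad\gamma_k=\min\{\gamma_k(z_1),\ \gamma_k(z_2)/\beta\},$$
which is allowed by (14). Term by term, the two resulting matrices satisfy $\tilde M_2\ge\beta\tilde M_1+cI$. Therefore
$$\tilde R_2\le\chi_\beta(\tilde R_1)\le\tilde R_1/\beta.\tag{15}$$
Since $\|u_k\|\le1$ and $\chi_\beta(0)=0$, Jensen's inequality and (5) give
$$\phi_k(z_2)\lesssim\chi_\beta(\phi_k(z_1)).\tag{16}$$

Suppose that $\beta<\beta_0$, so that $\zeta_\beta(\mu)>0$. By (16) and $\phi_k(z_1)\gtrsim\mu$,
$$\beta(1+\phi_k(z_2))\lesssim1+\phi_k(z_1)-\zeta_\beta(\mu).$$
By (15), $\beta e_k'\tilde R_2e_k\le e_k'\tilde R_1e_k$. All these quantities are bounded. So some constant $\beta_1\in(\beta,\beta_0)$ satisfies the first relation of (14), and also
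$$\beta_1\big(1+\phi_k(z_2)+e_k'\tilde R_2e_k\big)\lesssim1+\phi_k(z_1)+e_k'\tilde R_1e_k.$$
Taking reciprocals and expectations, and using (5), gives the second relation of (14) for $\beta_1$. This contradicts the choice of $\beta$. Hence $\beta=\beta_0$.

Finally, let $\mu_2=\chi_\beta(\mu)$. Then $1+\mu_2=(1+\mu)/\beta$ and $1/\mu_2-z_2=\beta(1/\mu-z_1)$. By (13),
$$\ell_{z_2}(\mu_2)=\ell_{z_1}(\mu)\ge\kappa.$$
So $\mu_2\le\lambda_\kappa(z_2)$. The lemma follows from (16) and the Lipschitz bound. ∎

### E. Proof of Theorem 1

The case $\kappa=0$ is immediate, since $\lambda_0(z)=1/z$. Let $\kappa>0$. It suffices to show that every subsequence has a further subsequence on which the probability stays bounded away from zero.

We make two reductions. First, $a_i'R_T(z)a_i$ and $\lambda_\kappa(z)$ are at most $1/z$, and are $\delta^{-2}$-Lipschitz on $[\delta,\infty)$. So it suffices to treat a fixed finite grid, with least point $z_1$, and an arbitrarily small tolerance.

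Second, for $\kappa'<\kappa$, a random set with inclusion probability $\kappa'n/m$ can be coupled to lie inside $T$ with probability $1-o(1)$. Enlarging the set decreases $R_T$, and $\lambda_\kappa$ is continuous in $\kappa$. An independent uniform index avoids $T$ with probability $1-o(1)$. We may therefore work in the setting of Sec. III-A, with $i$ uniform on $\{1,\dots,m\}$.

Take the subsequence of Lemma 1. Refine it so that the law of $\phi_i(z_1)$ converges, and let $\mu$ be the least point in the support of the limit. Then $\phi_k(z_1)\gtrsim\mu$. For every $\epsilon>0$ there is a $\pi_0>0$ such that, eventually, at least $\pi_0m$ indices satisfy $|\phi_k(z_1)-\mu|<\epsilon$.

By Lemma 1(4), at least half of these indices satisfy $e_k'R_T(z_1)e_k\le\epsilon$ with probability at least some $c>0$. The same inequality then holds at all larger $z$. Combine this with (5) and Lemma 3. With probability at least $c\pi_0/2-o(1)$, every grid point satisfies
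$$e_i'R_T(z)e_i\le\epsilon,\qquad u_i'R_T(z)u_i\le\lambda_\kappa(z)+2\epsilon.$$
On this event, $a_i'R_T(z)a_i\le\big(\sqrt{\lambda_\kappa(z)+2\epsilon}+\sqrt\epsilon\big)^2$. Taking $\epsilon$ small finishes the proof. ∎

### F. Proof of Theorem 2

Write $L=\log m$. For $\xi\ge0$, let $\Lambda=\frac12\big[\frac\xi{1+\xi}Z^2-\log(1+\xi)\big]$. Gaussian integration gives
$$\mathbb E_{Z\sim\mathcal N(0,1)}\,e^{(1-s)\Lambda}=\mathbb E_{Z\sim\mathcal N(0,1+\xi)}\,e^{-s\Lambda}=e^{-f_s(\xi)/2}.\tag{17}$$
We also use $0\le f_s'\le1$ and $0\le f_s(\xi)\le\log(1+\xi)$.

**Achievability.** Let $s$ attain the minimum in (3). By convergence of Riemann sums, we can fix $\delta$ so that, for large $m$,
$$\Psi:=\frac12\sum_{h:\,z_h\ge\delta}f_s(\lambda_h)\ge(1+\eta/2)(\theta+s)L.\tag{18}$$

*The matrix.* Let $\epsilon_m\to0$ sufficiently slowly. Consider pairs $N^-\subseteq N$ with $|N|\le S_{\max}$ and $|N\setminus N^-|\le S_a$. Call such a pair *good* if
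$$a_i'R_T(z_h)a_i\ge\lambda_h-\epsilon_m,\qquad|a_i'R_T(z_h)a_l|\le\epsilon_m$$
for all $N^-\subseteq T\subseteq N$, all distinct $i,l\notin T$, and all $z_h\ge\delta$.

Given $A_T$, Fact 2 concentrates these two forms around $\operatorname{tr}R_T/n$ and 0. Replacing one column changes $\operatorname{tr}R_T/n$ by at most $1/(n\delta)$, so this trace concentrates too. Its mean is at least $\lambda_h-o(1)$, by Fact 1 and monotonicity in $T$.

Since $n/L\to\infty$, a given pair fails to be good with probability smaller than every power of $1/m$. Apply Markov's inequality and a union bound over the $O(m)$ possible pairs of sizes. With probability $1-o(1)$ over $A$, the fraction of pairs that are not good is at most $m^{-\theta-1}$, for every choice of sizes. Fix such an $A$.

*The scores.* Condition on the supports, and suppose that $(N^-,N)=(N_{t_j-1},N_{t_j})$ is good. For $j=0$, take $N^-=N=N_0$. Fix $t\ge\tau$ in period $j$, and fix a set $T$ between $N^-$ and $N$.

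The differences in the window have the form $A\nu_l+w_l-w_{l-1}$. Their joint covariance is at most
$$I_\tau\otimes A_NA_N'+r^2J\otimes I_n,$$
where $J$ is tridiagonal with diagonal entries 2 and off-diagonal entries $-1$. Equality holds at $t=t_j+\tau-1$. The sine transform turns this matrix into a block diagonal matrix with blocks $A_NA_N'+z_hI$. So the covariance of $(Z_{i,h})_h$ is at most the diagonal matrix with entries
$$1+\sum_{l\in N\setminus T}\frac{(a_i'R_T(z_h)a_l)^2}{a_i'R_T(z_h)a_i},\tag{19}$$
again with equality at $t=t_j+\tau-1$.

For $i\notin N$ and $z_h\ge\delta$, (19) equals $1+o(1)$. A nonnegative quadratic form in a centered Gaussian vector increases stochastically with the covariance. Hence (17) gives
$$\Pr(\Lambda_i>L)\le e^{-(1-s)L-\Psi+o(L)}.$$
For $i\in N\setminus T$, (19) is at least $1+\lambda_h-\epsilon_m$. So at $t=t_j+\tau-1$,
$$\Pr(\Lambda_i\le L)\le e^{sL-\Psi+o(L)}.$$

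On $F_j$, and until a first false detect, the set used by the algorithm is one of the at most $2^{S_a}$ sets $T$ considered above. A union bound gives
$$\Pr(F_j\setminus E_j)\le m^{-\theta-1}+2^{S_a}(d+S_a)\,e^{sL-\Psi+o(L)}.$$
Part 1 follows from (18) and $d=m^{o(1)}$.

**Lower bound.** Condition on everything before time $t_K$, and on any randomness of the tracker. Let $T=N_{t_K-1}$. Let $\mathbb P_0$ be the law of the next $\tau$ observations if nothing is added, and let $\mathbb P_i$ be their law if only $i$ is added.

*The likelihood ratio.* These observations are equivalent to $y_{t_K}-Ax_{t_K-1}$ together with the next $\tau-1$ differences. Their noise covariance is $r^2J^-\otimes I_n$, where $J^-$ is $J$ with its first diagonal entry replaced by 1. The eigenvalues of $r^2J^-$ are
$$\bar z_h=4r^2\sin^2\frac{(2h-1)\pi}{4\tau+2},\qquad1\le h\le\tau.$$
After an orthogonal transform in time, the data are independent centered Gaussian vectors. Their covariances are $A_TA_T'+\bar z_hI$ under $\mathbb P_0$, and have the extra term $a_ia_i'$ under $\mathbb P_i$. Put $\xi_h=a_i'R_T(\bar z_h)a_i$. By the Sherman–Morrison formula,
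$$X:=\log\frac{d\mathbb P_i}{d\mathbb P_0}-L=\frac12\sum_h\Big[\frac{\xi_h}{1+\xi_h}Z_h^2-\log(1+\xi_h)\Big]-L.$$
Here the $Z_h$ are formed as in (4), and under $\mathbb P_i$ they are independent $\mathcal N(0,1+\xi_h)$. By (17),
$$\Gamma(s):=\log\mathbb E_i\,e^{-sX}=sL-\frac12\sum_hf_s(\xi_h).$$

*Use of Theorem 1.* Call $(T,i)$ *hard* if the event of Theorem 1 holds. For a hard pair, use $\xi_h\le\lambda_\kappa(\bar z_h)+\delta$ when $\bar z_h\ge\delta$, and $\xi_h\le1/\bar z_h$ otherwise. Since $\bar z_h$ is at least a constant times $(h/\tau)^2$, the latter terms contribute $O(\tau\sqrt\delta\log(1/\delta))$. Taking $\delta$ small therefore gives, for large $m$ and uniformly in $s$,
$$\frac12\sum_hf_s(\xi_h)\le\tau\psi(s)+\eta\theta L/2.$$
By (3), $\tau\psi(s)\le(1-\eta)(\theta+s)L$. Thus every hard pair satisfies
$$\min_{0\le s\le1}\Gamma(s)\ge-(1-\eta/2)\theta L.\tag{20}$$

*Tilting.* Let $s$ attain this minimum. Since $\Gamma(0)=0<\Gamma(1)$, we have $s<1$. Define $d\mathbb Q=e^{-sX-\Gamma(s)}d\mathbb P_i$. The first order condition gives $\mathbb E_{\mathbb Q}X\le0$ and $s\,\mathbb E_{\mathbb Q}X=0$. Under $\mathbb Q$,
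$$U:=X-\mathbb E_{\mathbb Q}X=\frac12\sum_h\frac{\xi_h}{1+s\xi_h}(g_h^2-1),$$
with independent standard Gaussian $g_h$. It follows that $\operatorname{Var}(sX)\le\tau/2$ and $\mathbb EU^4\le15(\mathbb EU^2)^2$. By Hölder and Cauchy–Schwarz,
$$\frac{(\mathbb EU^2)^3}{\mathbb EU^4}\le(\mathbb E|U|)^2=4(\mathbb EU_-)^2\le4\,\mathbb EU^2\;\mathbb Q(U\le0).$$
So $\mathbb Q(X\le0)\ge1/60$. By Chebyshev's inequality, the event $\mathcal O_i=\{X\le0,\ sX\ge-8\sqrt\tau\}$ has $\mathbb Q(\mathcal O_i)\ge1/60-1/128>1/120$. Therefore
$$\mathbb P_i(\mathcal O_i)\ge e^{\Gamma(s)-8\sqrt\tau}/120.\tag{21}$$

*Counting errors.* The events $\mathcal D_i=\{\hat N_t=T\cup\{i\}\}$, $i\notin T$, are disjoint, and each is an error under $\mathbb P_0$. On $\mathcal O_i$ we have $d\mathbb P_i\le m\,d\mathbb P_0$. Hence
$$\mathbb P_i(\mathcal D_i^c)+m\,\mathbb P_0(\mathcal D_i)\ge\mathbb P_i(\mathcal O_i).\tag{22}$$
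Average over $i\notin T$ and over the past. The left side becomes at most $\epsilon_1+\frac m{m-|T|}\epsilon_0$, where $\epsilon_0,\epsilon_1$ are the error probabilities for $S_{a,K}=0,1$. The set $T$ is uniform and $|T|/n\to\kappa$, so by Theorem 1 hard pairs have probability bounded away from zero. By (20) and (21), the right side becomes at least $m^{-(1-\eta/2)\theta-o(1)}$. This proves part 2. ∎

### G. Proofs of the Corollaries

*Corollary 1.* On $E_0\cap\dots\cap E_j$, a tracker that knows $d$ knows all of $N_0,\dots,N_t$ at the stated times. It can rerun the genie's filter. This proves part 1.

For part 2, put $\hat N_t=T\cup\{l:|(\hat x_t)_l|^2>\epsilon_{\rm err}\}$, and let $\mathcal V_i=\{|(\hat x_{t,GAKF})_i|^2>4\epsilon_{\rm err}\}$. Under $\mathbb P_0$, the event $\mathcal D_i$ implies $\|\hat x_t-\hat x_{t,GAKF}\|^2>\epsilon_{\rm err}$. Under $\mathbb P_i$, so does $\mathcal D_i^c\cap\mathcal V_i$. Thus (22) holds for this notion of error, with $\mathcal O_i\cap\mathcal V_i$ in place of $\mathcal O_i$. It suffices to show that $\mathbb Q(\mathcal V_i^c)\le1/240$ whenever $N=T\cup\{i\}$ satisfies the conditioning assumption.

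On $N$, the genie's prediction covariance is at least $I$. Its updated covariance therefore satisfies $P_t\ge r^2(r^2+C)^{-1}I$. So each row of its gain $P_tA_N'/r^2$ has norm at least $C^{-1/2}/(r^2+C)$.

Under $\mathbb Q$, the new observations are Gaussian. Their precision matrix is a convex combination of those under $\mathbb P_0$ and $\mathbb P_i$, so their covariance is at least $r^2I$. The entry $(\hat x_{t,GAKF})_i$ is affine in these observations, and its coefficient on $y_t$ is a row of the gain. It is thus Gaussian with variance at least $r^2/(C(r^2+C)^2)$. A sufficiently small $\epsilon_{\rm err}$ gives the required bound. ∎

*Corollary 2.* We first find the behavior of $\psi$ as $s\to0$.

If $\kappa<1$, then $\lambda_\kappa(z)\sim(1-\kappa)/z$ as $z\to0$. Substituting $\omega=\sqrt s\,v$ and using dominated convergence gives
$$\psi(s)\sim\frac{\sqrt s}{2\pi}\int_0^\infty\log\Big(1+\frac{1-\kappa}{r^2v^2}\Big)dv=\frac{\sqrt{(1-\kappa)s}}{2r}.$$
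If $\kappa=1$, then $\lambda_1(4r^2\sin^2(\omega/2))=1/(r\omega)+O(1)$, so $\psi(s)\sim s\log(1/s)/(2\pi r)$.

In both cases $D\to0$, so the minimizer in (3) tends to zero. In the first case, use $\theta+s\ge2\sqrt{\theta s}$, with equality at $s=\theta$. In the second, use $s\log(1/s)\le(\theta+s)\log(1/\theta)$ for $\theta<1/e$, with asymptotic equality at $s=\theta\log(1/\theta)$.

If $\kappa>1$, then $\lambda_\kappa\le1/(\kappa-1)$, so $0<\psi'(0)<\infty$. Concavity of $\psi$ gives $D\ge1/\psi'(0)$. Taking $s=\sqrt\theta$ gives the matching limit. ∎
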